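# Tight Limits of Convex Score-and-Sort Learning for Top-k Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how well the top-k hierarchical loss of Oh (2017) can be handled by minimizing a fixed nonnegative convex loss of the class scores and listing the $N$ highest-scoring classes. We compare the cost saved by this list with the cost saved by the Bayes-optimal list of $K$ classes. The comparison is worst-case over label distributions and over score sequences whose surrogate risk tends to its infimum.

Over all tree taxonomies of depth $D$ and all hierarchical costs, the best ratio that can be guaranteed is exactly $\min\{1,\max(N,D)/(KD)\}$. Thus $K$ guesses guarantee only a $1/\min(K,D)$ fraction of the optimal saving, and for $K\ge2$ matching the optimum takes exactly $KD$ guesses. For each fixed cost sequence, still in the worst case over trees, the same formula holds within absolute constant factors once $D$ is replaced by the number of scales at which the partial credit doubles. The upper bounds on the ratio come from a fixed-point construction, and least-squares regression achieves the matching guarantees.

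## Introduction

A classifier that fills a short menu is judged by the best entry in it. When the classes form a taxonomy, an entry in the right branch earns partial credit. Oh (2017) formalized this by combining the top-k error (Lapin, Hein, and Schiele 2015) with the hierarchical loss of Cesa-Bianchi et al. (2005), motivated by a system that suggests job roles and specialties. Algorithm K-H of that paper turns class probabilities into one score per class, and the $K$ highest scores form a Bayes-optimal list. The paper leaves open the design of a learning method specialized to this loss.

Since the optimal rule is a sort, the natural candidate is to learn the scores directly with a convex surrogate loss. This works for the flat top-k error (Yang and Koyejo 2020), and consistent convex surrogates are also known for a single hierarchical prediction (Ramaswamy, Tewari, and Agarwal 2015). In the combined problem, however, the scores of Algorithm K-H jump. The reward of a job role goes to its most probable specialty, and it changes hands when two specialties trade places.

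We determine what this discontinuity costs, with three results.

1. On any taxonomy with $K$ job roles of at least two specialties each, every convex surrogate with a sorted list of length $K$ has worst-case excess loss at least $(1-1/K)\min\{(c_1-c_2)/2,\,c_2\}$. Here $c_1$ and $c_2$ are the costs of a wrong role and a wrong specialty.
2. In the worst case over trees of depth $D$ and over costs, we find the exact fraction of the optimal saving that a sorted list of each length can guarantee.
3. For every cost sequence, in the worst case over trees, we find this fraction within a factor of ten. With linearly decreasing costs and lists of length $K$, it is $\Theta(1/\min\{K,1+\log D\})$.

The closest earlier work concerns ranking. Calauzènes, Usunier, and Gallinari (2012) showed that no convex score-and-sort surrogate is calibrated for several ranking metrics. Calauzènes and Usunier (2020) showed, in their ranking framework, that regression is consistent whenever some convex surrogate is, and that otherwise optimal scoring functions can be forced to be discontinuous. We take from them the idea that convexity conflicts with discontinuous optimal scores. Their theorems decide whether calibration is possible, while ours give the best ratio and the necessary list length when it is not.

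Struminsky, Lacoste-Julien, and Osokin (2018) quantify the guarantees of particular inconsistent surrogates, and Fei and Luo (2026) classify the tree metrics on which the structured SVM with argmax decoding is consistent. Our impossibility results cover all nonnegative convex surrogates of the scores. We know of no earlier result of this kind for the top-k hierarchical loss.

## Top-k Hierarchical Loss and Convex Surrogates

A *taxonomy* $T$ is a finite rooted tree whose leaves all have depth $D$. The leaves form the class set $\mathcal Y$, and $d(v)$ is the depth of node $v$. The costs satisfy $c_1\ge\dots\ge c_D\ge c_{D+1}=0$ and $c_1>0$. Define the *increments* and *credits*

$$w_d=c_d-c_{d+1},\qquad g_d=w_1+\dots+w_d=c_1-c_{d+1},\qquad g_0=0.$$

A guess that agrees with the true class on exactly $d$ levels costs $c_1-g_d$. A list pays the cost of its best guess.

Fix an input. Let $p$ be its class distribution and $p(v)$ the probability of the classes beneath $v$. A list $S$ *touches* a non-root node if that node lies on the path to some class in $S$. As in Oh (2017), the expected loss is $c_1-F_p(S)$, where the *reward*

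$$F_p(S)=\sum_{v\text{ touched by }S}w_{d(v)}\,p(v)$$

is the expected credit of the best guess. Algorithm K-H attains $\mathrm{OPT}_K(p)=\max_{|S|\le K}F_p(S)$, which is positive.

A *convex surrogate* is a function $\psi:\mathbb R^{\mathcal Y}\times\mathcal Y\to[0,\infty)$ that is convex in its first argument. Its risk is $\Psi_p(s)=\sum_y p(y)\psi(s,y)$. A *top-$N$ set* of $s$ is a set of $N$ classes whose scores are at least those of all other classes. We assume $|\mathcal Y|\ge N$ throughout.

We say that $\psi$ *guarantees* $\alpha$ if, for every $p$, every sequence with $\Psi_p(s_n)\to\inf\Psi_p$, and every choice of top-$N$ sets $S_n$ of $s_n$,

$$\liminf_n F_p(S_n)\ge\alpha\,\mathrm{OPT}_K(p).$$

For $N=K$ and $\alpha=1$, this is the usual notion of calibration. Let $\alpha(T,c)$ be the supremum of the guarantees of all convex surrogates, which may depend on $T,c,K$ and $N$. A point mass shows that $\alpha(T,c)\le1$. Our results are stated in terms of

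$$\varphi(J)=\min\left\{1,\frac{\max(N,J)}{KJ}\right\}.$$

## Least-Squares Classifiers

Algorithm K-H gives the reward of a node to a class that depends on $p$. The following method fixes that class in advance.

**Algorithm R-H**

1. For each non-root node $v$, fix any class $\mathrm{rep}(v)$ beneath it.
2. For a label $Y$, let $\xi_y(Y)$ be the sum of $w_{d(v)}$ over the nodes $v$ on the path to $Y$ with $\mathrm{rep}(v)=y$.
3. Train with $\psi(s,Y)=\|s-\xi(Y)\|^2$ and output a top-$N$ set.

We also use the H-only benchmark of Oh (2017), trained by least squares. Its target $\xi_y(Y)$ is the credit of the guess $y$ when the truth is $Y$.

**Theorem 1.** *Suppose at most $J$ increments are nonzero. Use Algorithm R-H if $N\ge J$, and H-only otherwise. Then every top-$N$ set $S$ of every score vector $s$ satisfies*

$$F_p(S)\ge\varphi(J)\,\mathrm{OPT}_K(p)-\sqrt{2N(\Psi_p(s)-\inf\Psi_p)}.$$

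*In particular, $\alpha(T,c)\ge\varphi(J)\ge\varphi(D)$ for $J\le D$.*

*Proof.* Let $\bar s=E\,\xi(Y)$, so that $\Psi_p(s)-\inf\Psi_p=\|s-\bar s\|^2$. Write $\bar s(A)$ for the sum of $\bar s$ over a set $A$.

Under R-H, $\bar s_y$ is the sum of $w_{d(v)}p(v)$ over the nodes represented by $y$. Hence $F_p(S)\ge\bar s(S)$. An optimal $K$-list touches at most $KJ$ nodes with nonzero increments. Their representatives form a set $A$ with $|A|\le KJ$ and $\bar s(A)\ge\mathrm{OPT}_K(p)$. Since $\bar s\ge0$, a top-$N$ set $S'$ of $\bar s$ has

$$\bar s(S')\ge\min\{1,N/(KJ)\}\,\mathrm{OPT}_K(p).$$

Finally, $s(S)\ge s(S')$ and the Cauchy–Schwarz inequality give $\bar s(S)\ge\bar s(S')-\sqrt{2N}\,\|s-\bar s\|$.

Under H-only, $\bar s_y=F_p(\{y\})$, and subadditivity gives $\max_y\bar s_y\ge\mathrm{OPT}_K(p)/K$. The list contains a maximizer of $s$, whose reward is at least $\max_y\bar s_y-\sqrt2\,\|s-\bar s\|$. ∎

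By Jensen's inequality, the same bound holds for rewards and excess risks averaged over the inputs.

## Limits of Convex Surrogates

We first reduce convex surrogates to continuous score functions on the simplex $\Delta$ of class distributions. The construction is the standard approximate selection by a partition of unity (Michael 1956).

**Lemma 1.** *Call some pairs $(p,S)$ bad, in such a way that $\{p:(p,S)\text{ is bad}\}$ is closed for each $S$. Suppose that for every continuous $s:\Delta\to\mathbb R^{\mathcal Y}$ there is a bad pair $(p,S)$ with $S$ a top-$N$ set of $s(p)$. Then every convex surrogate has a bad pair $(p,S)$ and a minimizing sequence for $\Psi_p$ along which $S$ is the only top-$N$ set.*

*Proof.* Let $R(p)=\inf\Psi_p$. As an infimum of linear functions, $R$ is upper semicontinuous. Since $\psi\ge0$, the inequality $q\ge(1-\eta)p$ implies $R(q)\ge(1-\eta)R(p)$. So $R$ is continuous.

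Fix $n$. As $s$ varies, the open sets $\{q:\Psi_q(s)<R(q)+1/n\}$ cover $\Delta$. Take a finite subcover, and average its score vectors using a subordinate partition of unity. By convexity, this gives a continuous function whose value at every $q$ has risk below $R(q)+1/n$. The hypothesis yields a bad pair $(p_n,S_n)$ and a vector $s_n$ with top-$N$ set $S_n$ and $\Psi_{p_n}(s_n)<R(p_n)+1/n$.

Along a subsequence, $S_n=S$ and $p_n\to p$, so $(p,S)$ is bad. Also $p_n\ge(1-\eta_n)p$ for some $\eta_n\to0$, so

$$\Psi_p(s_n)\le\frac{R(p_n)+1/n}{1-\eta_n}\to R(p).$$

A finite convex function is continuous. We can therefore raise the scores in $S$ slightly while keeping the sequence minimizing, which makes $S$ the only top-$N$ set. ∎

No tie-breaking rule can therefore avoid the bounds below. The next lemma lets us work with a subset of the classes.

**Lemma 2.** *Let $\pi$ map $\mathcal Y$ onto $\mathcal Y_0$, and define the folded scores $\sigma_a=\max\{s_y:\pi(y)=a\}$. For every top-$N$ set $S_0$ of $\sigma$, there is a top-$N$ set $S$ of $s$ with $\pi(S)\subseteq S_0$.*

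*Proof.* Let $\tau=\min_{a\in S_0}\sigma_a$. At least $N$ classes in $\pi^{-1}(S_0)$ have score at least $\tau$, and every class outside it has score at most $\tau$. Take the $N$ best classes of $\pi^{-1}(S_0)$. ∎

We use the following consequence of Brouwer's theorem (Hartman and Stampacchia 1966). Let $Z\subset\mathbb R^m$ be nonempty, compact and convex, and let $e:Z\to\mathbb R^m$ be continuous. Then some $z\in Z$ satisfies

$$\langle e(z),z\rangle\le\langle e(z),z'\rangle\quad\text{for all }z'\in Z.\tag{1}$$

Indeed, any fixed point of $z\mapsto\mathrm{Proj}_Z(z-e(z))$ does.

### Two-Level Case

Consider $K$ equally likely job roles with two specialties each. An adversary moves the probability of each role to its lower-scored specialty. At a fixed point, either the favored specialty is never correct, or the two scores tie and the list can spend two entries on one role.

**Theorem 2.** *Let $N=K$. Suppose the taxonomy has $K$ nodes of depth one, each containing two classes that first differ at the same depth $j\ge2$. For every convex surrogate, there are a distribution and a minimizing sequence whose lists all have excess loss at least*

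$$\left(1-\frac1K\right)\min\left\{\frac{c_1-c_j}{2},\,c_j\right\}.$$

*Proof.* Call the pairs $a_i,a_i'$. Let $\pi$ send each class beneath the $i$-th node to whichever of $a_i,a_i'$ it agrees with longer, with ties sent to $a_i$. Send all other classes to $a_1$. If $y$ agrees with $a_i$ at least as long as with $a_i'$, then $a_i$ agrees with $a_i'$ at least as long as $y$ does, and symmetrically. Hence $F_p(S)\le F_p(\pi(S))$ whenever $p$ is supported on the pairs.

For $z\in[0,1]^K$, put $p_z(a_i)=z_i/K$ and $p_z(a_i')=(1-z_i)/K$. Given a continuous score function $s$, let $\sigma$ be the folded scores of $s(p_z)$. Apply (1) with $e_i=\sigma_{a_i}-\sigma_{a_i'}$. In each pair, either the scores tie or the higher-scored class has probability zero.

Order the $2K$ classes by score, breaking ties by the index $i$, and let $S_0$ be the first $K$. At most one tied pair is split by this choice. Let $O$ contain a more probable class from each pair. The contribution of a pair to $K(F_{p_z}(O)-F_{p_z}(S_0))$ is

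- at least $(c_1-c_j)+c_j/2$ if neither class is selected;
- at least $-c_j/2$ if both are selected;
- exactly $c_j$ if one is selected and the scores differ;
- at least $0$ if it is the split tied pair.

The first two kinds are equally numerous, because $|S_0|=K$. The total is therefore at least $(K-1)\min\{(c_1-c_j)/2,c_j\}$. Lemmas 2 and 1 complete the proof. ∎

On the taxonomy with exactly $K$ roles of two specialties each, the bound is tight up to the factor $1-1/K$. A fixed list covering all roles has excess loss at most $c_2$. The $K$ most probable classes are optimal at depth two and cover at least half the probability at depth one, so their excess loss is at most $(c_1-c_2)/2$. Both rules arise from least squares.

### General Depth

A *skeleton* is a taxonomy whose root has $K+N$ children. Let $Z$ be the set of vectors $z$, with one coordinate in $[0,1]$ for each non-root node, whose depth-one coordinates sum to $K$. Given scores on the leaves, let $M_v$ be the largest score beneath $v$. A *leader* of $v$ is a leaf beneath $v$ with that score.

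**Lemma 3.** *If the leaf scores depend continuously on $z\in Z$, then some $z$ has the following properties.*

*(a) At each non-root internal node, either all children have the same $M$, or each child with the largest $M$ has $z=0$ and some other child has $z=1$.*

*(b) If $u,v$ have depth one, $z_u>0$ and $z_v<1$, then $M_u\le M_v$.*

*Proof.* Apply (1) with $e_v=M_v$ at depth one. At greater depths, let $e_v$ be $M_v$ minus the average of $M$ over the children of the parent of $v$. There, $e_v>0$ forces $z_v=0$ and $e_v<0$ forces $z_v=1$, which gives (a). If (b) failed, moving a little of $z_u$ to $z_v$ would contradict (1). ∎

We will give the non-root nodes of the skeleton weights $\rho_v\ge0$ that depend continuously on $z$. Let $f(S)$ be the total weight touched by $S$. For positive increments $w_d$, call the weights *$\lambda$-hard* if they satisfy three conditions.

- **(H1)** For each depth-one node $v$, some path from $v$ to a leaf has total weight $z_v$. If $z_v=0$, all weights in the subtree of $v$ vanish.
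- **(H2)** Each non-root internal node $v$ satisfies $\sum_{u\text{ child of }v}\rho_u/w_{d(u)}\le\rho_v/w_{d(v)}$.
- **(H3)** Suppose $z$ and the leaf scores satisfy (a). Take any $m$ depth-one nodes, $1\le m\le N$, with $z_v\le\theta$ and a common value of $M$. Then they contain $m$ leaves of that score that touch total weight at most $\lambda\theta$.

**Lemma 4.** *If a skeleton has $\lambda$-hard weights, then for every $\varepsilon>0$ there is a taxonomy $T$ of the same depth with $\alpha(T,c)\le\lambda/K+\varepsilon$.*

*Proof.* We first turn the weights into rewards. Put $\kappa=w_1/K$. Let $\mu_v=\kappa\rho_v/w_{d(v)}$ for non-root nodes, and let $\mu=1$ at the root. The *surplus* of an internal node is its $\mu$ minus the sum of $\mu$ over its children. It is nonnegative by (H2), and at the root because (H1) gives $\rho_v\le z_v$ at depth one.

Form $T$ by attaching $B$ new chains to every internal node of the skeleton, including the root, each reaching the full depth. Let $p_z$ give probability $\mu_v$ to each skeleton leaf $v$, and divide each surplus equally among the $B$ new classes attached at that node. Then $p_z(v)=\mu_v$ for every skeleton node, so its reward is $\kappa\rho_v$. The nodes of one new chain have total reward at most $c_1/B$.

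Let $\pi$ fix the skeleton leaves and send a class attached at $v$ to a skeleton leaf beneath $v$. Every list $S$ of $N$ classes satisfies

$$F_{p_z}(S)\le\kappa f(\pi(S))+Nc_1/B.\tag{2}$$

Now let $s$ be a continuous score function. Fold $s(p_z)$ by $\pi$, and take $z$ from Lemma 3. Let $C$ consist of $K$ depth-one nodes with the largest coordinates, and let $\theta=\min_{v\in C}z_v$. By (H1), there is a set $O$ of $K$ skeleton leaves with

$$f(O)\ge\sum_{v\in C}z_v\ge\max\left\{K\theta,\frac{K^2}{K+N}\right\}.\tag{3}$$

The $N$ depth-one nodes outside $C$ have $z_v\le\theta$. They also have $z_v<1$, since the coordinates sum to $K$. Let $\tau$ be the largest $M_u$ among depth-one nodes with $z_u>0$. By (b), every depth-one node outside $C$ has $M_v\ge\tau$.

Let $A$ be the set of skeleton leaves with score above $\tau$. They all lie beneath depth-one nodes with $z=0$, so $f(A)=0$. If $|A|\ge N$, any top-$N$ set $S_0$ lies in $A$ and has weight zero. Otherwise put $m=N-|A|$. At least $m$ depth-one nodes outside $C$ contain no leaf of $A$, and these have $M_v=\tau$. Adding to $A$ the $m$ leaves supplied by (H3) gives a top-$N$ set $S_0$. In both cases $f(S_0)\le\lambda\theta$.

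Lemma 2 gives a top-$N$ set $S$ of $s(p_z)$ with $\pi(S)\subseteq S_0$. Since $\mathrm{OPT}_K(p_z)\ge\kappa f(O)$, inequalities (2) and (3) give

$$\frac{F_{p_z}(S)}{\mathrm{OPT}_K(p_z)}\le\frac\lambda K+\frac{Nc_1(K+N)}{B\kappa K^2}.$$

Choose $B$, independently of $s$, so that the last term is at most $\varepsilon$. Then apply Lemma 1. ∎

The following construction gives each node a budget, which it divides between its own weight and the paths below it. If the scores favor some children, the node keeps little and the favored children get nothing. If all children tie, the list can waste entries among them.

**Theorem 3.** *Let $K,N,D\ge1$, and take the costs with increments $w_d=((K+N)D)^d$. For every $\varepsilon>0$, some taxonomy of depth $D$ has $\alpha(T,c)\le\varphi(D)+\varepsilon$. Consequently, over all taxonomies of depth $D$ and all costs,*

$$\inf_{T,c}\alpha(T,c)=\min\left\{1,\frac{\max(N,D)}{KD}\right\}.$$

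*Proof.* Use the complete $(K+N)$-ary skeleton of depth $D$. The *height* of a non-root node $v$ is $\ell=D-d(v)+1$. Define budgets from the top down, starting with $\beta_v=z_v$ at depth one. For a node $v$ of height $\ell\ge2$ and its children $u$, set

$$\beta_u=\left(1-\frac1\ell\right)\beta_v\left(z_u-\min_{u'}z_{u'}\right),\qquad\rho_v=\beta_v-\max_u\beta_u,$$

where $u'$ also ranges over the children of $v$. At a leaf, set $\rho_v=\beta_v$.

These weights are continuous, and $\beta_v/\ell\le\rho_v\le\beta_v$. Every non-root internal node has a child of budget zero, and the whole subtree of such a child has weight zero. Following children of largest budget from $v$ gives a path of weight $\beta_v$, so (H1) holds. Each of the $K+N$ children has $\rho_u\le\beta_v\le D\rho_v$, so (H2) holds.

It remains to prove (H3) with $\lambda=\max(N,D)/D$. Assume (a). For a node $v$ of height $\ell$, count only weight in the subtree of $v$, including $v$ itself, and call $v$

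- *cheap* if some leader touches weight at most $\beta_v/\ell$;
- *wide* if, for each $1\le m\le N$, some $m$ leaders together touch weight at most $\beta_v\max(m,\ell)/\ell$.

We use the following observation.

> **(P)** Suppose $1\le m\le N$ siblings of height $\ell$ are each cheap or wide, have budgets at most $\theta$, and have the same $M$. Then they contain $m$ leaves of that score that touch weight at most $\theta\max(m,\ell)/\ell$ in their subtrees.

If one sibling is wide, take all $m$ leaves from it. Otherwise take one cheap leader from each.

We show by induction on the height that every non-root node is cheap or wide. Leaves are cheap. Let $v$ have height $\ell\ge2$.

Suppose first that its children do not all have the same $M$. By (a), a child with the largest $M$ has $z=0$ and hence budget zero. Another child has $z=1$ and hence budget $(1-1/\ell)\beta_v$. So $\rho_v=\beta_v/\ell$. A leader in the first child touches only this weight, and $v$ is cheap.

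Suppose next that all children have the same $M$. Put $\theta=\beta_v-\rho_v$. This bounds the budgets of the children and satisfies $\theta/(\ell-1)\le\beta_v/\ell$. Take one leader from a child of budget zero. It touches weight $\rho_v\le\beta_v$, which handles $m=1$. For $m\ge2$, apply (P) to $m-1$ other children. The $m$ leaders touch weight at most

$$\rho_v+\theta\,\frac{\max(m-1,\ell-1)}{\ell-1}
=\beta_v+\theta\,\frac{\max(m,\ell)-\ell}{\ell-1}
\le\beta_v\,\frac{\max(m,\ell)}{\ell}.$$

So $v$ is wide, and the induction is complete.

Applying (P) at depth one gives (H3). Lemma 4 and $\alpha\le1$ give the first claim, and Theorem 1 gives the matching guarantee. ∎

For $N=K$, the value is $1/\min(K,D)$. For $K\ge2$, it equals one exactly when $N\ge KD$. Hence no convex surrogate improves on the worst-case guarantee of Theorem 1, for any $K$, $N$ or $D$.

### General Costs

Theorem 3 uses rapidly growing increments. To treat arbitrary costs, let $L$ be the length of a longest sequence of depths $d_1<\dots<d_L$ with

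$$g_{d_1}>0\quad\text{and}\quad g_{d_{i+1}}\ge2g_{d_i}\ \text{ for all }i<L.$$

Only these scales of credit matter. Branching by two below depth one is enough to prove this, at the price of a constant factor.

**Theorem 4.** *For all $K,N\ge1$ and every cost sequence $c$ of length $D$, the infimum over taxonomies of depth $D$ satisfies*

$$\tfrac12\,\varphi(L)\le\inf_T\alpha(T,c)\le5\,\varphi(L).$$

*Proof.* For the left inequality, mark the first depth with positive credit. Then repeatedly mark the first depth whose credit is at least twice that of the last marked depth. At most $L$ depths are marked. Round each $g_d$ down to the credit of the last marked depth not exceeding $d$, or to zero if there is none. The rounded reward lies between $F_p/2$ and $F_p$, and it has at most $L$ nonzero increments. Apply Theorem 1 to it.

For the right inequality, take a longest doubling sequence. We may assume $d_L=D$, since credits do not decrease. Keep $d_L,d_{L-2},\dots$, and call the kept depths $b_1<\dots<b_h=D$, where $h=\lceil L/2\rceil$. Put $b_0=0$ and $W_i=g_{b_i}-g_{b_{i-1}}$. Successive kept credits grow by a factor of at least four, so $W_1>0$ and $W_{i+1}\ge3W_i$.

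It suffices to construct a taxonomy of depth $h$ with increments $W_i$. Replacing each edge into depth $i$ by a chain of $b_i-b_{i-1}$ edges then gives a taxonomy of depth $D$ with the same reward function under $c$.

Use the skeleton of depth $h$ in which every non-root internal node has two children. Set $\rho_v=z_v/h$ at depth one. For the children $u$ of a non-root node $v$, set

$$\rho_u=\rho_v\left(1+z_u-\max_{u'}z_{u'}\right).$$

Both children have weight in $[0,\rho_v]$, and one has weight exactly $\rho_v$. This gives (H1) and, with $W_{i+1}\ge3W_i$, also (H2).

For (H3), assume (a) and consider the $m$ given depth-one nodes. Every weight in their subtrees is at most $\theta/h$. From each of these nodes, grow a binary tree as follows. If the two children of the current node have equal $M$, include both and continue. Otherwise, or at a leaf, stop and call the node a *tip*.

All nodes of this forest have the same $M$, and there are at least $m$ tips. Choose a leader beneath each tip. At an internal tip, (a) implies that the child with the larger $M$ has weight zero, as does its whole subtree. So the chosen leader touches no weight strictly below its tip.

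Take the first $m$ tips in depth-first order, one tree after another. The touched part of the forest consists of these $m$ tips, at most $m-1$ nodes with two touched children, and the nodes with exactly one touched child. Nodes of the last kind all lie on the path to the last tip, so there are at most $h-1$ of them. The touched weight is therefore at most $(2m+h)\theta/h$, and (H3) holds with $\lambda=2N/h+1$.

Lemma 4 now gives

$$\inf_T\alpha(T,c)\le\frac{2N}{Kh}+\frac1K\le\frac{4N}{KL}+\frac1K\le\frac{5\max(N,L)}{KL}.$$

Together with $\alpha\le1$, this proves the claim. ∎

## Examples

In the staffing application of Oh (2017), a wrong role costs about twice as much as a wrong specialty. Take $c_1=2c_2$, five suggestions, and at least five roles with two or more specialties. Theorem 2 gives every convex surrogate a worst-case excess loss of at least $c_1/5$.

Table 1 applies the general results to four cost sequences. The linear costs in the third row give one unit of credit for each correct level. Even for these costs, the guarantee tends to zero as $K$ and $D$ grow.

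Table 1: Best guarantee for $N=K$ and $D\ge2$, in the worst case over taxonomies

| Costs | $L$ | Best guarantee |
|---|---|---|
| $c_d=1$ | $1$ | $1$ |
| $c_d=2^{-d}$ | $2$ | at least $1/4$ |
| $c_d=D-d+1$ | $\lfloor\log_2D\rfloor+1$ | $\Theta(1/\min\{K,\log D\})$ |
| costs of Theorem 3 | $D$ | $1/\min\{K,D\}$ |

## Conclusion

We have determined how much of the Bayes-optimal top-k hierarchical reward can be guaranteed by sorting scores learned with a convex surrogate. In the worst case over taxonomies, the answer is exact for each depth and tight within constant factors for each cost sequence. Least squares already achieves these guarantees. A specialized method that improves on them must use a different decoder or go beyond a fixed convex loss. Estimating the probabilities and then running Algorithm K-H is a method of the first kind, so our bounds do not restrict it.

The impossibility results are worst-case statements in the usual sense of calibration. They exhibit a distribution and a sequence of near-minimizers, and do not assert that typical data or a particular optimizer will produce them. They do not cover randomly drawn surrogates. In Theorems 3 and 4, the optimal reward can be small relative to $c_1$, whereas Theorem 2 gives an absolute gap. Finding the exact value of $\alpha(T,c)$ for a given taxonomy and given costs remains open.
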